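# The Computational Cost of Estimating the Scales in a One-Component Scaled Predictor Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled predictor envelopes (SPE) estimate a scale for each of $q$ groups of predictors along with the regression. A parameter count suggests that a few scales should cost little. We study what they cost when computing time is limited. Our setting is normal regression with one response, $p$ predictors and a one-dimensional envelope spanned by a leading eigenvector with relative eigengap $\Delta\ge 1/p$. For weak signals, a search over the scales attains excess prediction error of order $(q\log n)/n$. We give a polynomial-time estimator that attains $\sqrt{p/\Delta}/n$, up to powers of $q$ and $\log n$.

Assuming that learning parity with noise is hard, we prove a matching worst-case lower bound for all polynomial-time estimators. The bounds match up to an arbitrarily small power of $p$ when $q$ is a small power of $p$, $1/\Delta$ is a power of $p$, and $n\ge p^4$ is a power of $p$. The hard regressions satisfy the SPE model exactly, and their predictor covariance is known and has condition number at most two. At $\Delta=1/p$, the same assumption implies that no polynomial-time estimator improves on the worst-case error of least squares by a power of $p$.

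**Keywords:** Computational lower bound, Envelope model, Learning parity with noise, Partial least squares, Scale invariance.

## 1. Introduction

We work with $n$ independent observations from the regression

$$Y=\beta^TX+\varepsilon,\qquad X\sim N_p(0,\Sigma),\quad \varepsilon\sim N(0,\sigma^2),\tag{1}$$

where $\Sigma$ is positive definite and $\varepsilon$ is independent of $X$. The loss of an estimator and the strength of the signal are measured by

$$\ell(\hat\beta)=n(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)/\sigma^2,\qquad \tau=\beta^T\Sigma\beta/\sigma^2 .$$

Thus $\ell/n$ is the relative excess prediction error. Ordinary least squares (OLS) has $\ell\approx p$ in large samples, so $\ell$ may be read as an effective number of parameters.

### 1.1. Scaled predictor envelopes

Cook, Helland and Su (2013) showed that partial least squares (PLS) estimates a predictor envelope, the smallest reducing subspace of $\Sigma$ that contains $\beta$. This subspace depends on the units of the predictors. Cook and Su (2016) therefore added unknown scales to the model, one for each of $q$ prescribed groups of predictors. They derived the asymptotic variance of the resulting SPE estimator and separated out the part due to the scales. For a single response they found no asymptotic gain over OLS when $q=p$, and they recommended scaling in groups instead. They expected the largest gains when the variation inside the envelope dominates the variation outside it.

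Their likelihood is not concave. They maximized it by an alternating algorithm and proposed a faster scaled PLS algorithm to start it. Related work has produced fast algorithms for unscaled envelopes, with consistency guarantees at fixed $p$ (Cook and Zhang, 2016; Cook, Forzani and Su, 2016). These results do not say how much of the gain from a few unknown scales can be realized by a fast algorithm when $p$ is large.

### 1.2. Computational limits

Reductions from problems believed to be hard can show that fast estimators are less accurate than unrestricted ones (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018). The closest work on scaling that we know is that of Kelner et al. (2024). They estimate a rescaling for the lasso, and they give evidence based on low-degree polynomials that a quadratic dependence on the sparsity is unavoidable. Buhai, Ding and Tiegel (2024) obtain a related bound for sparse regression. Our model makes no sparsity assumption, and the difficulty comes from the scales themselves.

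We use the problem of learning parity with noise (LPN; Blum et al., 1993). A key $s$ is drawn uniformly from $\mathbb F_2^k$. One observes independent pairs $(a,b)$, where $a$ is uniform on $\mathbb F_2^k$ and $b$ is $(-1)^{a\cdot s}$ with its sign reversed with probability $1/4$. The task is to find $s$.

**LPN assumption.** *The success probability of every randomized algorithm running in time polynomial in $k$ tends to zero as $k\to\infty$.*

The *subexponential* LPN assumption makes the same assertion for time $\exp(k^{c_0})$, for some $c_0>0$. The algorithm of Blum, Kalai and Wasserman (2003) takes time $\exp\{O(k/\log k)\}$. Bangachev et al. (2024) and Bresler and Harbuzova (2026) connect noisy linear equations to tensor problems.

Section 2 gives a benchmark for unrestricted estimators and states the lower bound. Section 3 gives the matching algorithm, and Section 4 compares the rates. All proofs are in the Supplement that follows the references.

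## 2. The Cost of Unknown Scales

### 2.1. Formulation

Let the predictors be partitioned into $q$ groups, and let $\Lambda$ be a positive diagonal matrix that is constant within groups. The SPE model with one component is (1) with

$$\beta=\Lambda^{-1}\gamma\eta,\qquad \Lambda^{-1}\Sigma\Lambda^{-1}=\omega\gamma\gamma^T+\Gamma_0\Omega_0\Gamma_0^T,\tag{2}$$

where $(\gamma,\Gamma_0)$ is orthogonal and $\eta$ and $\omega$ are scalars. Let $\mathcal M(p,q,\Delta)$ be the class of these regressions, over all partitions into $q$ groups, for which

$$\|\Omega_0\|\le(1-\Delta)\omega .$$

Here $\|\cdot\|$ is the spectral norm. An estimator is told the partition. We always assume that $2\le q\le p\le n$ and $1/p\le\Delta<1$.

Suppose for the moment that $\Lambda$ is known and $\Omega_0=(1-\Delta)\omega I$. The asymptotic variance of Cook, Helland and Su (2013) shows that the limiting distribution of $\ell$ for the envelope estimator has mean

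$$1+\frac{(p-1)\tau}{\tau+\Delta^2/(1-\Delta)^2}\le 1+\frac{\tau p}{\Delta^2}.$$

The term $\tau p/\Delta^2$ comes from estimating an eigenvector, and it will appear in our upper bounds. To isolate the cost of the scales we use the weak-signal class

$$\mathcal W(p,q,\Delta)=\{\text{members of }\mathcal M(p,q,\Delta)\text{ with }\tau\le\Delta^2/p\},$$

in which that term is at most one.

We write $C$ for absolute constants, $\preceq$ for the positive semidefinite order, $\lambda_2$ for the second smallest eigenvalue, and $Q_v=I-vv^T$ for a unit vector $v$. Running times, including those in the LPN assumption, count real arithmetic and random draws, and treat symmetric eigendecomposition as a polynomial-time operation. Ma and Wu (2015) discuss the discretization of Gaussian experiments.

### 2.2. Estimation by search

Both of our estimators form a list of directions and then select one. Given an integer $J\ge0$, split the sample into $2J+2$ batches of size $m=\lfloor n/(2J+2)\rfloor$. If $m<200(p+\log n)$, return $\hat\beta=0$. Otherwise let $S$ be the sample second-moment matrix of $X$ in the first batch. From the OLS fits to the remaining batches, form

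$$z_j=S^{1/2}\hat\beta_{\mathrm{ols},j},\qquad j=1,\dots,2J+1.$$

Let $E_l$ be the coordinate projection onto group $l$. For $w\in\mathbb R^q$ define

$$F_l=\frac{S^{1/2}E_lS^{1/2}}{\|S^{1/2}E_lS^{1/2}\|},\qquad H(w)=I-\sum_{l=1}^qw_lF_l.\tag{3}$$

Let $v(w)$ be a unit eigenvector for the smallest eigenvalue of $H(w)$. A positive $w$ represents a scaling, and $S^{-1/2}v(w)$ gives the coefficients of the first principal component under that scaling.

Given a list $\mathcal V$ of unit vectors, set

$$\hat v=\arg\max_{v\in\mathcal V}|v^Tz_{2J+1}|,\qquad \hat\beta=S^{-1/2}\hat v\hat v^Tz_{2J+1},\tag{4}$$

with $\hat\beta=0$ for an empty list. The estimator $\hat\beta_{\rm search}$ takes $J=0$ and lists $v(w)$ for every $w$ in the grid $\{0,1/(qn),2/(qn),\dots,1\}^q$.

**Proposition 2.1** *For every member of $\mathcal M(p,q,\Delta)$, with probability at least $1-3/n$,*

$$\ell(\hat\beta_{\rm search})\le C(\log n)\,(q+\tau p/\Delta^2).$$

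This is a routine model selection bound. It confirms that, with unlimited computation, each scale costs at most one parameter, up to a logarithm.

### 2.3. Lower bound

The next proposition is the main result. It is a reduction and makes no hardness assumption.

**Proposition 2.2** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, and suppose that*

$$k^5\le p\le 2^k,\qquad 2k+1\le q\le p\le n,\qquad 1/p\le\Delta\le k^{-5}.$$

*Let $\mathcal H$ consist of the members of $\mathcal M(p,q,\Delta)$ with*

$$\sigma=1,\qquad \tfrac12I\preceq\Sigma\preceq I,\qquad I\preceq\Lambda\preceq(1+1/k)I,\qquad \tau\le\sqrt{p/\Delta}\,/n.$$

*Suppose that an estimator, which may be randomized and may be given $\Sigma$, runs in time $T$ and satisfies*

$$\Pr\{\ell(\hat\beta)\le k^{-12}\sqrt{p/\Delta}\}\ge 1/2\tag{5}$$

*throughout $\mathcal H$. Then a key of length $k$ can be recovered from $p$ LPN pairs, with probability at least $0.4$, in time $T+n^{O(1)}$.*

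The estimator need not fit an envelope or report any scales. The proposition therefore covers both algorithms of Cook and Su (2016), PLS after any data-driven standardization, and methods unrelated to either.

The construction places the predictors on a graph and makes $\Lambda^2-\Sigma$ a weighted, signed Laplacian. A rotation moves every dependence on the key to the diagonal, so that each bit of the key determines two scales. Before rotation, the signs of the coefficients are parities of the key.

The difficulty is that neighboring coefficients involve nearly identical parities, whereas LPN supplies only unrelated ones. We use genuine LPN pairs on a random set of unrelated vertices, amplify them, and put pure noise everywhere else. This reproduces the required mean exactly. The remaining discrepancy is of second order and is undetectable until $n\tau$ approaches $\sqrt{p/\Delta}$, up to powers of $k$.

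## 3. Cutting-Plane Algorithm

For suitable $w$, model (2) gives $H(w)S^{1/2}\beta\approx0$. This equation is affine in $w$. Qi and Ranard (2019) use the same linearity to recover a Hamiltonian from one eigenvector. Our eigenvector is observed with heavy noise, so we multiply the equation by an independent estimate of it, as in split-sample instrumental variables (Angrist and Krueger, 1995).

To obtain the correct dependence on $\Delta$, we weight the equation by a generalized inverse of the current matrix $H(c)$. This works when a multiple of $H(c)$ dominates $H(w)$ for every $w$ still under consideration. The shallow-cut ellipsoid method (Grötschel, Lovász and Schrijver, 1988) provides that domination.

Set $J=\lceil50q^2\log n\rceil$. Maintain an ellipsoid $\mathcal E=\{c+By:\|y\|\le1\}$, where $B$ has columns $b_1,\dots,b_q$. Start with $c=0$, $B=\sqrt q\,I$ and an empty list $\mathcal V$. For $j=1,\dots,J$, proceed as follows.

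1. If one of the $2q$ matrices $H\{c\pm b_i/(2q)\}$ has a negative eigenvalue, take a corresponding unit eigenvector $x$. Set $g=(x^TF_1x,\dots,x^TF_qx)^T$ and go to step 3.
2. Otherwise add $v=v(c)$ to $\mathcal V$. Let $M$ be the Moore–Penrose inverse of $Q_vH(c)Q_v$, and let $g$ be the gradient of the affine function
$$\psi(w)=z_{2j-1}^TMH(w)z_{2j}.$$
3. If $g\ne0$, replace $\mathcal E$ by the ellipsoid, given explicitly in Section B, that contains
$$\{w\in\mathcal E:g^T(w-c)\le\|B^Tg\|/(2q)\}.\tag{6}$$

The estimator $\hat\beta_{\rm cut}$ is then obtained from (4). It runs in time polynomial in $n$ and does not use $\Sigma$, $\sigma$, $\tau$ or $\Delta$.

**Proposition 3.1** *For every member of $\mathcal M(p,q,\Delta)$, with probability at least $1-4/n$,*

$$\ell(\hat\beta_{\rm cut})\le Cq^7(\log n)^3\left(\sqrt{p/\Delta}+\tau p/\Delta^2\right).$$

No bound on the scales or on the condition number of $\Sigma$ is needed.

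## 4. Comparison of Rates

Say that an estimator *attains* $R$ if $\Pr(\ell\le R)\ge1/2$ throughout $\mathcal W(p,q,\Delta)$.

**Corollary 4.1** *Fix $\nu\in(0,1]$, $\epsilon\in(0,1)$ and an integer $b\ge4$. Let $\Delta=p^{-\nu}$, $q=\lceil p^\epsilon\rceil$ and $n=p^b$.*

1. *For all large $p$, $\hat\beta_{\rm search}$ attains $p^{2\epsilon}$.*
2. *For all large $p$, $\hat\beta_{\rm cut}$ attains $p^{(1+\nu)/2+8\epsilon}$.*
3. *Under the LPN assumption, no polynomial-time estimator attains $p^{(1+\nu)/2-\epsilon}$ for infinitely many $p$.*

As $\epsilon\to0$, the best exponent tends to zero for unrestricted estimators. Under the LPN assumption it tends to $(1+\nu)/2$ for polynomial-time estimators. OLS has exponent one. So at least half of the available gain, measured in the exponent, is out of reach, and at $\nu=1$ all of it is.

The stronger assumption gives a separation with very few scales.

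**Corollary 4.2** *Assume subexponential LPN with exponent $c_0$, and fix an integer $b>\max(1,1/c_0)$. Let $k=\lceil(\log p)^b\rceil$, $q=2k+1$, $\Delta=k^{-5}$ and $n=p^2$. There is a constant $C_b$ such that, for all large $p$, $\hat\beta_{\rm search}$ attains $(\log p)^{C_b}$ and $\hat\beta_{\rm cut}$ attains $\sqrt p\,(\log p)^{C_b}$. No polynomial-time estimator attains $\sqrt p\,(\log p)^{-C_b}$ for infinitely many $p$.*

## 5. Discussion

Our results are consistent with the asymptotic theory of Cook and Su (2016), which holds the regression fixed as $n$ grows. In our hard regressions $p$ grows and the signal shrinks with $n$. They show that, if LPN is hard, no faster algorithm or better starting value can make the cost of the scales uniformly comparable to their number. They do not show that typical data sets are difficult.

Some restrictions can be removed from the lower bound by padding. Adding pure-noise responses gives multivariate examples. Adding an independent predictor of variance two with a known coefficient gives examples with two components and an arbitrarily strong signal.

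We have proved the matching upper bound only for one response and one leading component. Its power of $q$ is large, and we have not studied the algorithm numerically. The correct dependence on $q$, and the rate for several components, remain open.

## References

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* **13**, 225–235.

Bangachev, K., Bresler, G., Tiegel, S. and Vaikuntanathan, V. (2024). Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Conference on Learning Theory*.

Blum, A., Furst, M., Kearns, M. and Lipton, R. J. (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.

Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM* **50**, 506–519.

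Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*.

Bresler, G. and Harbuzova, A. (2026). Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

Cook, R. D., Forzani, L. and Su, Z. (2016). A note on fast envelope estimation. *Journal of Multivariate Analysis* **150**, 42–54.

Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society, Series B* **75**, 851–877.

Cook, R. D. and Su, Z. (2016). Scaled predictor envelopes and partial least-squares regression. *Technometrics* **58**, 155–165.

Cook, R. D. and Zhang, X. (2016). Algorithms for envelope estimation. *Journal of Computational and Graphical Statistics* **25**, 284–300.

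Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* **24**, 234–248.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Kitaev, A. Yu., Shen, A. H. and Vyalyi, M. N. (2002). *Classical and Quantum Computation*. American Mathematical Society.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics* **43**, 1089–1116.

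Qi, X.-L. and Ranard, D. (2019). Determining a local Hamiltonian from a single eigenstate. *Quantum* **3**, 159.

# Supplement

## A. Proof of Proposition 2.1

The preliminary arguments in this section apply to both estimators. Both are equivariant under positive rescaling of $Y$, so take $\sigma=1$. If $m<200(p+\log n)$, then
$$\ell=n\tau\le C(J+1)(p+\log n)\tau,$$
which is within the bounds of Propositions 2.1 and 3.1. Otherwise put
$$\rho=\{50(p+\log n)/m\}^{1/2}\le1/2.$$

The singular values of an $m\times p$ standard normal matrix, $m\ge p$, lie within $\sqrt p+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=2\sqrt{\log n}$. There are at most $n$ batches, so with probability at least $1-2/n$ the second-moment matrix $S'$ of every batch satisfies

$$(1-\rho)\Sigma\preceq S'\preceq(1+\rho)\Sigma.\tag{7}$$

Condition on predictors satisfying (7), and write $\theta=S^{1/2}\beta$. Then $z_j=\theta+\xi_j$, where the $\xi_j$ are independent centered normal vectors with

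$$\operatorname{var}(\xi_j)\preceq(3/m)I.\tag{8}$$

**Lemma A.1** *There is $w^\circ\in[0,1]^q$ such that every $w$ in the cube $K=w^\circ-[0,1/(qn)]^q$ satisfies*

$$0\preceq H(w)\preceq2I,\qquad \lambda_2\{H(w)\}\ge\Delta,\qquad \|H(w)\theta\|\le3\rho\sqrt\tau.$$

*Proof.* Let $D=\Lambda^{-2}/\omega$. By (2), $D\Sigma\beta=\beta$. The largest eigenvalue of $D^{1/2}\Sigma D^{1/2}$ is one, and the others are at most $1-\Delta$.

Since $D$ is constant within groups, we can choose $w^\circ\ge0$ so that
$$\sum_lw_l^\circ F_l=S^{1/2}DS^{1/2}/(1+\rho).$$
This matrix has the same eigenvalues as $D^{1/2}SD^{1/2}/(1+\rho)\preceq D^{1/2}\Sigma D^{1/2}$. Hence $0\preceq H(w^\circ)\preceq I$ and $\lambda_2\{H(w^\circ)\}\ge\Delta$. Also $w_l^\circ\le1$, because $\|F_l\|=1$.

Next,
$$(1+\rho)H(w^\circ)\theta=\rho\theta+S^{1/2}D(\Sigma-S)\beta.$$
By (7) and $\|\Sigma^{1/2}D\Sigma^{1/2}\|=1$, each term on the right has norm at most $\rho\sqrt{(1+\rho)\tau}$. Thus $\|H(w^\circ)\theta\|\le2\rho\sqrt\tau$. Finally, $0\preceq H(w)-H(w^\circ)\preceq I/n$ for $w\in K$, and $\|\theta\|/n\le\rho\sqrt\tau$. ∎

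**Lemma A.2** *If the nonempty list $\mathcal V$ does not depend on $z_{2J+1}$, then with probability at least $1-1/n$ the estimator (4) satisfies*

$$\ell\le Cn\Big\{\min_{v\in\mathcal V}\|Q_v\theta\|^2+m^{-1}\log(n|\mathcal V|)\Big\}.$$

*Proof.* Let $v_0$ attain the minimum. Put $\theta_0=v_0v_0^T\theta$, $\hat\theta=S^{1/2}\hat\beta$ and $\xi=\xi_{2J+1}$. Let $U$ be the largest norm of the projection of $\xi$ onto $\operatorname{span}(v,v_0)$, over $v\in\mathcal V$. By (8), the $\chi^2_2$ tail and a union bound, $U^2\le6\log(n|\mathcal V|)/m$ with probability at least $1-1/n$.

The point $\hat\theta$ is at least as close to $z_{2J+1}$ as $\theta_0$ is. Therefore
$$\|\hat\theta-\theta\|^2-\|\theta_0-\theta\|^2\le2\xi^T(\hat\theta-\theta_0)\le2U(\|\hat\theta-\theta\|+\|\theta_0-\theta\|).$$
This gives $\|\hat\theta-\theta\|\le\|Q_{v_0}\theta\|+2U$. Since $\Sigma\preceq2S$, we have $\ell\le2n\|\hat\theta-\theta\|^2$. ∎

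The search grid contains a point $w\in K$, obtained by rounding $w^\circ$ down. By Lemma A.1,
$$\|Q_{v(w)}\theta\|\le\|H(w)\theta\|/\Delta\le3\rho\sqrt\tau/\Delta.$$
Lemma A.2, with $m=\lfloor n/2\rfloor$ and $|\mathcal V|\le(qn+1)^q$, completes the proof of Proposition 2.1. ∎

## B. Proof of Proposition 3.1

We keep the notation and conditioning of Section A.

**The ellipsoid update.** In the coordinates $w=c+By$, let $y_0=B^Tg/\|B^Tg\|$. The set (6) is the part of the unit ball on which $y_0^Ty\le1/(2q)$. It is contained in the ellipsoid with center $-y_0/(2q+2)$, semiaxis $(2q+1)/(2q+2)$ along $y_0$, and all other semiaxes $\{(q^2-1/4)/(q^2-1)\}^{1/2}$. This is the standard shallow-cut update (Grötschel, Lovász and Schrijver, 1988, Chapter 3). It multiplies the volume by

$$\frac{2q+1}{2q+2}\left(\frac{q^2-1/4}{q^2-1}\right)^{(q-1)/2}\le\exp\left\{-\frac1{8(q+1)}\right\}.\tag{9}$$

The initial ellipsoid contains $K$. Consider any iteration at whose start $K\subseteq\mathcal E$.

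**Step 1 retains $K$.** Let $c'$ be the test point at which a negative eigenvalue was found. Since $x^TH(w)x=1-g^Tw$, we have $g^Tw\le1<g^Tc'$ for $w\in K$. Thus $g\neq0$, and (6) contains $K$ because $g^T(c'-c)\le\|B^Tg\|/(2q)$.

**Step 2 retains $K$ or finds a good direction.** Here all $2q$ test matrices are positive semidefinite. Hence $H(c)\succeq0$ and $\pm\{H(c+b_i)-H(c)\}\preceq2qH(c)$ for every $i$. With $\kappa=3q^{3/2}$, it follows that

$$H(w)\preceq(1+2q^{3/2})H(c)\preceq\kappa H(c),\qquad w\in\mathcal E.\tag{10}$$

By Lemma A.1, $\lambda_2\{H(c)\}\ge\Delta/\kappa$. Therefore
$$MH(c)=Q_v,\qquad MH(c)M=M,\qquad 0\preceq M\preceq(\kappa/\Delta)Q_v.$$

Put $G=\|Q_v\theta\|^2$ and $R=3\kappa\rho\sqrt\tau/\Delta$. Given the earlier iterations, $z_{2j-1}$ and $z_{2j}$ are independent and satisfy (8). For a fixed matrix $N$, the variable $z_{2j-1}^TNz_{2j}$ thus has mean $\theta^TN\theta$ and variance at most

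$$\frac3m(\|N\theta\|^2+\|N^T\theta\|^2)+\frac9{m^2}\operatorname{tr}(NN^T).\tag{11}$$

For $\psi(c)$ we have $N=Q_v$, and the mean is $G$. For $\psi(w)$ with $w\in K$ we have $N=MH(w)$. Lemma A.1 then gives $\|N\theta\|\le R$ and $|\theta^TN\theta|\le R\sqrt G$. Moreover, by (10),

$$NN^T=MH(w)^2M\preceq2MH(w)M\preceq2\kappa M\preceq(2\kappa^2/\Delta)Q_v.$$

The single power of $\Delta$ here is what produces the rate $\sqrt{p/\Delta}$. By (11), the standard deviations of $\psi(c)$ and $\psi(w)$ are both at most

$$C\left\{\kappa\sqrt{\frac G{m\Delta}}+\frac R{\sqrt m}+\frac\kappa m\sqrt{\frac p\Delta}\right\}.$$

For $t\ge2$, a polynomial of degree at most two in normal variables differs from its mean by more than $Ct$ standard deviations with probability at most $e^{-t}$ (Janson, 1997, Theorem 6.7). Apply this with $t=4q\log n$, at $c$ and at the $2^q$ vertices of $K$, in every iteration that uses step 2. Since $J\le n$, the total failure probability is at most $1/n$.

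Outside this event, the inequality between arithmetic and geometric means gives

$$\psi(c)-\psi(w)\ge\frac G2-C\left\{R^2+\frac{t^2\kappa^2}{m\Delta}+\frac{t\kappa}m\sqrt{\frac p\Delta}\right\}$$

at every vertex of $K$. The same bound holds on all of $K$ because $\psi$ is affine. Since $1/\Delta\le\sqrt{p/\Delta}$, the right side is positive whenever $G$ exceeds

$$G_0=\frac{Ct^2\kappa^2}m\left(\sqrt{\frac p\Delta}+\frac{\tau p}{\Delta^2}\right)$$

with a sufficiently large $C$. In that case $g\ne0$ and (6) contains $K$.

**Conclusion.** Suppose that no listed direction has $G\le G_0$. Then every iteration retains $K$ and contracts the volume as in (9). It follows that
$$(qn)^{-q}=\operatorname{vol}(K)\le(2\sqrt q)^qe^{-J/\{8(q+1)\}}\le(2\sqrt q)^qn^{-4q},$$
which is false for $2\le q\le n$. So the list contains a direction with $G\le G_0$.

Now apply Lemma A.2 with $|\mathcal V|\le n$, and use $n/m\le Cq^2\log n$ and $t^2\kappa^2\le Cq^5(\log n)^2$. The exceptional events have total probability at most $4/n$. ∎

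## C. Proof of Proposition 2.2

In this section $o(1)$ refers to $k\to\infty$ and is uniform in the other parameters. Let $d$ be the largest integer with $2^d(1+dk)\le p$, and define

$$A=(128k^4\Delta)^{-1/2},\qquad \delta^2=\frac{2^{-10}}{k^6A\sqrt p}.$$

For large $k$, the hypotheses give

$$2\le d<k,\qquad 2^d\ge p/(4k^2)\ge2k,\qquad 1\le A\le\sqrt p.\tag{12}$$

### C.1. The regressions

We encode parities along paths, in the spirit of the Feynman–Kitaev construction (Kitaev, Shen and Vyalyi, 2002).

Call the points of the cube $\{0,1\}^d$ *sites*. Orient each cube edge $e=(x,x')$ and replace it by the path
$$x,\ (e,1),\ \dots,\ (e,2k),\ x'.$$
The resulting graph has $2^d(1+dk)$ vertices. We call its edges *links*.

Give each site a label $a_x\in\mathbb F_2^k$. The label of $(e,i)$ takes its first $\lfloor i/2\rfloor$ bits from $a_{x'}$ and its other bits from $a_x$. Adjacent labels are then equal, except that those of $(e,2j-1)$ and $(e,2j)$ may differ in bit $j$. When they do, we call that link a *switch of type $j$*. Switches are vertex-disjoint and contain no sites.

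For a vertex $v$, put $\chi_v=(-1)^{a_v\cdot s}$. Put $h_v=A$ at sites and $h_v=1$ elsewhere, and write $h\chi$ for the vector with entries $h_v\chi_v$. Define a symmetric matrix $L_s$ by

$$z^TL_sz=\sum_{\text{links }\{v,v'\}}(f_v-f_{v'})^2,\qquad f_v=\chi_vz_v/h_v.\tag{13}$$

**Lemma C.1** *The kernel of $L_s$ is spanned by $h\chi$, $\|L_s\|\le2k$, and $\lambda_2(L_s)\ge1/(16k^3A^2)$.*

*Proof.* The first two claims hold because the graph is connected, its degrees are at most $k$, and $h_v\ge1$.

Let $\mathcal Q$ be the sum (13), let $\mathcal Q_e$ be its part along the path $e$, and let $\bar f$ be the average of $f$ over the sites. The Laplacian of the cube has second eigenvalue two. With the Cauchy–Schwarz inequality along each path, this gives
$$\sum_x(f_x-\bar f)^2\le\tfrac12\sum_{e=(x,x')}(f_x-f_{x'})^2\le(k+\tfrac12)\mathcal Q.$$
An interior vertex $v$ of $e=(x,x')$ satisfies $(f_v-\bar f)^2\le2(f_x-\bar f)^2+4k\mathcal Q_e$. Summing over all vertices,
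$$\sum_v(f_v-\bar f)^2\le\{(1+4kd)(k+\tfrac12)+8k^2\}\mathcal Q\le16k^3\mathcal Q.$$
Thus $\|z-\bar f\,h\chi\|^2\le16k^3A^2\mathcal Q$, which proves the last claim. ∎

A link that is not a switch contributes $(z_v/h_v-z_{v'}/h_{v'})^2$ to (13), whatever the key. A switch of type $j$ contributes $\{z_v-(-1)^{s_j}z_{v'}\}^2$.

Let the orthogonal matrix $O$ replace the two coordinates of each switch by $y_\pm=(z_v\pm z_{v'})/\sqrt2$ and leave the other coordinates unchanged. The contribution of a switch of type $j$ becomes $2y_-^2$ if $s_j=0$, and $2y_+^2$ if $s_j=1$. Hence

$$OL_sO^T=L^0+2\Pi_s,$$

where $L^0\succeq0$ and $O$ depend only on the labels, and $\Pi_s$ is diagonal with entries zero and one.

For each $j$, let the $y_+$ coordinates of type $j$ form one group and the $y_-$ coordinates of type $j$ another. All remaining coordinates form a reference group. The matrix $\Pi_s$ is constant on each of these at most $2k+1$ groups, and it vanishes on the reference group. Define

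$$\Sigma=I-\frac{L^0}{4k},\qquad \Lambda^2=I+\frac{\Pi_s}{2k},\qquad \beta=\frac{\delta\,O(h\chi)}{3\sqrt n},\qquad\sigma=1.\tag{14}$$

Then $I/2\preceq\Sigma\preceq I$, $I\preceq\Lambda\preceq(1+1/k)I$, and
$$I-\Lambda^{-1}\Sigma\Lambda^{-1}=\Lambda^{-1}OL_sO^T\Lambda^{-1}/(4k).$$
By Lemma C.1 and $\|\Lambda\|^2\le2$, the right side is positive semidefinite, its kernel is spanned by $\Lambda\beta$, and its second eigenvalue is at least $1/(128k^4A^2)=\Delta$. So (2) holds with $\omega=1$ and $\|\Omega_0\|\le1-\Delta$. Also
$$n\tau\le pA^2\delta^2\le A\sqrt p\le\sqrt{p/\Delta}.$$

To reach dimension $p$, add independent predictors with variance $1/2$ and coefficient zero to the reference group. To reach $q$ groups, subdivide the groups by a fixed rule. The resulting regression belongs to $\mathcal H$ for every key and every choice of labels. Its partition and its covariance matrix can be computed from the labels alone.

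### C.2. Simulating a noisy coefficient vector

**Lemma C.2** *From $p$ LPN pairs one can construct, in polynomial time, site labels and a vector $Z$ with the following properties. The site labels are independent, uniform and independent of $s$. Given the labels and $s$, the law of $Z$ is within $o(1)$ of $N(\delta h\chi,I)$ in total variation.*

*Proof.* **Marking vertices.** Flag each cube edge independently with probability $\alpha=1/(4dA)$. Mark a site if none of its edges is flagged. For each flagged edge that shares no site with another flagged edge, mark one of its $2k$ interior vertices uniformly at random.

Let $\mathcal T$ be the marked set and let $\pi_v=\Pr(v\in\mathcal T)$. For a site $x$ and an interior vertex $v$,

$$\pi_x=(1-\alpha)^d\ge1-\frac1{4A},\qquad \frac1{2k}\ge\pi_v=\frac{\alpha(1-\alpha)^{2d-2}}{2k}\ge\frac1{16k^2A}.\tag{15}$$

Set $\mu_v=\delta h_v/\pi_v$. By (12) and (15), every vertex satisfies

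$$\mu_v\le16k^2A\delta\le1/(2k).\tag{16}$$

**Inserting the LPN pairs.** The label of a vertex consists of $k$ specified bits of the array $(a_x)$. Distinct marked vertices use disjoint sets of sites, and therefore disjoint bits.

Assign a separate LPN pair to each marked vertex $v$. Copy its vector into the bits that form $a_v$, and call its sign $b_v$. Fill the rest of the array with fair bits. Given $(\mathcal T,s)$ the array is uniform, so $\mathcal T$, $s$ and the array are mutually independent. Given all three, the signs $b_v$ are independent with means $\chi_v/2$.

**Converting signs to normal variables.** This step uses a standard device; see Ma and Wu (2015) and Bresler and Harbuzova (2026). For an unmarked $v$, draw $Z_v\sim N(0,1)$. For a marked $v$, draw $U_v$ as the absolute value of an $N(\mu_v,1)$ variable. Draw a sign $\varsigma_v$ with conditional mean $\min\{1,2\tanh(\mu_vU_v)\}$, and set $Z_v=U_v\varsigma_vb_v$.

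The absolute value of an $N(\mu_v\chi_v,1)$ variable has the law of $U_v$. Given that absolute value, its sign has mean $\chi_v\tanh(\mu_vU_v)$. By (16), our sign has exactly this mean whenever $U_v\le k$. So, given $\mathcal T$, the labels and $s$, the law of $Z$ is within
$$2p\,e^{-(k-1)^2/2}=o(1)$$
of the normal law with identity covariance and means $\mu_v\chi_v1\{v\in\mathcal T\}$.

**Averaging over the marked set.** Fix the labels and $s$. Let $P_1$ be the mixture of these normal laws over $\mathcal T$, and let $P_0=N(\delta h\chi,I)$. Put
$$\zeta_v=\delta h_v\big(1\{v\in\mathcal T\}/\pi_v-1\big),$$
and let $\zeta'$ be an independent copy of $\zeta$. Integrating the product of two normal likelihood ratios, and using $\chi_v^2=1$, gives

$$\int(dP_1/dP_0)^2\,dP_0=\mathrm E\exp(\zeta^T\zeta').\tag{17}$$

Partition the vertices into blocks, each block being one site or the interior of one path. For a block $\mathcal B$ we have $\mathrm E\zeta_{\mathcal B}=0$, and we claim that

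$$\mathrm E\|\zeta_{\mathcal B}\|^2\le32k^3A\delta^2,\qquad \|\zeta_{\mathcal B}\|^2\le1/(4k^2).\tag{18}$$

For a site, the expectation is $A^2\delta^2(1-\pi_x)/\pi_x\le A\delta^2/3$, and the squared norm is at most $A^2\delta^2$. For a path, the expectation is at most $2k\delta^2/\pi_v$. At most one of its vertices is marked, so the squared norm is at most
$$\delta^2\{(1/\pi_v-1)^2+2k\}\le\delta^2/\pi_v^2.$$
Now (15) and (16) give (18).

Let $W_{\mathcal B}=\zeta_{\mathcal B}^T\zeta'_{\mathcal B}$. By (18) and the Cauchy–Schwarz inequality,
$$\mathrm EW_{\mathcal B}=0,\qquad |4k^2W_{\mathcal B}|\le1,\qquad \mathrm EW_{\mathcal B}^2\le(32k^3A\delta^2)^2=\frac{2^{-10}}{k^6p}.$$

We handle the dependence between blocks by the coloring argument of Janson (2004). The random choices attached to different cube edges are independent. Each block depends on at most $2d-1$ cube edges, and each cube edge affects at most $2d+1$ blocks. The blocks can therefore be colored with $4k^2$ colors so that blocks of one color depend on disjoint sets of edges, and hence are independent.

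Apply Hölder's inequality across colors, independence within colors, and the bound $e^x\le1+x+x^2$ for $|x|\le1$. Since there are at most $p$ blocks,

$$\mathrm E\exp\Big(\sum_{\mathcal B}W_{\mathcal B}\Big)\le\prod_{\mathcal B}\big\{\mathrm Ee^{4k^2W_{\mathcal B}}\big\}^{1/(4k^2)}\le\exp\Big(4k^2\sum_{\mathcal B}\mathrm EW_{\mathcal B}^2\Big)\le e^{k^{-4}}.$$

By (17), the total variation distance between $P_1$ and $P_0$ is at most $\frac12(e^{k^{-4}}-1)^{1/2}=o(1)$. ∎

### C.3. Simulating the sample

Append independent standard normal coordinates to $OZ$ for the added predictors, and call the result $\tilde Z$. Given the labels and $s$, its law is within $o(1)$ of $N(3\sqrt n\beta,I_p)$.

Independently draw an $n\times p$ matrix $\mathbb X$ with independent $N(0,\Sigma)$ rows. Since $\Sigma\preceq I$ and $p\le n$, the singular value bound of Section A gives $\|\mathbb X\|\le3\sqrt n$ with probability at least $1-2e^{-n/2}$. Stop if this fails. Otherwise set

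$$\mathbb Y=\frac{\mathbb X\tilde Z}{3\sqrt n}+\Big(I_n-\frac{\mathbb X\mathbb X^T}{9n}\Big)^{1/2}\varepsilon',$$

where $\varepsilon'\sim N(0,I_n)$ is drawn independently. If $\tilde Z$ had exactly its target law, then $\mathbb Y$ given $\mathbb X$ would be $N(\mathbb X\beta,I_n)$. Hence, given the labels and $s$, the law of $(\mathbb X,\mathbb Y)$ is within $o(1)$ of that of a sample from the regression of Section C.1. The construction does not use $s$.

### C.4. Recovering the key

Run the estimator on the simulated sample. By (5), it has $\ell\le k^{-12}\sqrt{p/\Delta}$ with probability at least $1/2-o(1)$.

The matrix $O$ fixes the site coordinates, so $\beta_x=\chi_xA\delta/(3\sqrt n)$ at every site. Estimate $\chi_x$ by the sign of $\hat\beta_x$. If a fraction $\phi$ of these signs is wrong, then $\Sigma\succeq I/2$ gives $\ell\ge\phi\,2^dA^2\delta^2/18$. By (12), for large $k$,

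$$\frac{2^dA^2\delta^2}{18\cdot20k}\ge\frac{2^{-21}A\sqrt p}{k^9}\ge2^{-25}k^{-11}\sqrt{p/\Delta}\ge k^{-12}\sqrt{p/\Delta}.$$

So $\phi\le1/(20k)$ with probability at least $1/2-o(1)$.

Choose $2k$ distinct sites uniformly, independently of everything else. When $\phi\le1/(20k)$, all of their estimated signs are correct with probability at least $0.9$. Unconditionally, their labels are independent and uniform, so they fail to span $\mathbb F_2^k$ with probability at most $2^k2^{-2k}=2^{-k}$.

When the signs are correct and the labels span, Gaussian elimination returns $s$. The success probability is at least $0.45-o(1)$, which exceeds $0.4$ for large $k$. All steps other than the estimator take time $n^{O(1)}$. ∎

## D. Proofs of Corollaries 4.1 and 4.2

The upper bounds follow from Propositions 2.1 and 3.1, because $\tau p/\Delta^2\le1$ on $\mathcal W$.

For the lower bound in Corollary 4.1, take $k=\lfloor p^{c_1}\rfloor$ with a rational $c_1$ satisfying $0<c_1\le\min(\epsilon/12,\nu/5)$. For Corollary 4.2, take $k$ as stated there. In both cases the hypotheses of Proposition 2.2 hold for large $p$. In both cases $n\ge p^{3/2}\Delta^{-5/2}$ for large $p$, which implies $\mathcal H\subseteq\mathcal W$.

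The threshold $k^{-12}\sqrt{p/\Delta}$ is at least $p^{(1+\nu)/2-\epsilon}$ in the first case. It is at least $\sqrt p\,(\log p)^{-C_b}$ in the second, for a large enough $C_b$.

Suppose that a polynomial-time estimator attains the stated value for infinitely many $p$. Given an LPN problem with key length $k$, run the reduction for every $p$ that corresponds to this $k$. Among the resulting candidate keys, keep one that agrees best with $k^2$ fresh LPN pairs.

The true key agrees with a pair with probability $3/4$, and any other key with probability $1/2$. By Hoeffding's inequality and a union bound over the $2^k$ keys, the true key has the best agreement of all keys with probability $1-o(1)$. The procedure thus succeeds with probability at least $0.4-o(1)$ for infinitely many $k$.

Its running time is polynomial in $k$ in the first case. In the second it is $\exp\{O(k^{1/b})\}$, which is below $\exp(k^{c_0})$ for large $k$. Each conclusion contradicts the corresponding LPN assumption. ∎
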